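\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.7cm]{geometry}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}
\newcommand{\cA}{\mathcal A}\newcommand{\cB}{\mathcal B}
\newcommand{\cE}{\mathcal E}\newcommand{\cF}{\mathcal F}
\newcommand{\cH}{\mathcal H}\newcommand{\cL}{\mathcal L}
\newcommand{\cP}{\mathcal P}\newcommand{\cQ}{\mathcal Q}
\newcommand{\cR}{\mathcal R}\newcommand{\cS}{\mathcal S}
\newcommand{\cV}{\mathcal V}\newcommand{\cY}{\mathcal Y}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{Exact controllability of nonlinear stochastic fourth order Schr\"odinger equations by one boundary control}
\author{Claude}
\date{Autonomous unpublished manuscript}
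\maketitle

\begin{abstract}
We study the stochastic fourth order Schr\"odinger equation on an interval, with adapted coefficients bounded in $W^{3,\infty}$ and with the nonlinearity $\kappa|y|^{2p}y$, where $\kappa\neq0$ is real and $p\geq1$ is an integer. We prove that one adapted boundary control, of arbitrarily small $L^2$ norm, steers every initial state in $H^1_0$ exactly to every square integrable random target, in any time. No control acts in the diffusion. The solution is a continuous function before the final time, and it attains the target in a negative Sobolev norm. The result is false for the linear equation, and it is false for solutions in $L^q$ with $q>2p+1$. For $p\geq2$ and $H^1_0$-valued targets, the solution can be chosen with paths in $L^{2p+1}$.
\end{abstract}

\section{Introduction}

The equation
$$iy_t+\frac12y_{xx}+y_{xxxx}+|y|^{2p}y=0$$
goes back to Karpman and Shagalov \cite{K,KS}. It describes intense laser beams when fourth order dispersion cannot be neglected, and $p=1$ is the Kerr nonlinearity. We consider the stochastic control system
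\begin{equation}\label{sys}
\left\{\begin{array}{ll}
idy+(y_{xxxx}+\gamma y_{xx}+\kappa|y|^{2p}y)dt=(ay+f)dt+(by+g)dw&\text{in }(0,1)\times(0,T),\\
y(0,t)=u(t),\quad y_x(0,t)=y(1,t)=y_x(1,t)=0&\text{in }(0,T),\\
y(x,0)=y_0(x)&\text{in }(0,1).
\end{array}\right.
\end{equation}
The fields $a,b,f,g$ are given, and the only control is $u$. Our aim is to show that this system is exactly controllable when $\kappa\neq0$.

For $\kappa=\gamma=0$, Gao \cite{G} used Carleman estimates to prove exact controllability with three controls. They are the two boundary values $y(0,t)$, $y_x(0,t)$ and the field $g$, which acts in the diffusion at every point. L\"u's theorem \cite{L2} for the second order equation also uses such a field. For linear systems with square integrable controls, a control in the diffusion is necessary. This was found by Peng \cite{P}; see also \cite{LZ,LW2}. One can avoid it by using drift controls that are less than square integrable in time and act on every component of the state \cite{LYZ,WYYY}.

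Without a control in the diffusion, even null controllability is delicate. For the linear stochastic heat equation it holds when the noise coefficient is independent of $x$ \cite{L1}, or analytic on a torus \cite{LW1}. It fails for some smooth coefficients \cite{HL}. For deterministic fourth order Schr\"odinger equations we refer to \cite{ZZ,CC}, and for recent small-time global results on deterministic second order equations to \cite{N,X}. We know of no earlier stochastic PDE that has been shown to reach all random targets by boundary controls alone.

The following assumptions are in force throughout.

(H1) $T>0$, $I=(0,1)$ and $Q=I\times(0,T)$. The numbers $\gamma,\kappa$ are real and $p\geq1$ is an integer. We write $L=\partial_x^4+\gamma\partial_x^2$ and $F(y)=\kappa|y|^{2p}y$.

(H2) $w$ is a standard one-dimensional Brownian motion on a complete probability space $(\Omega,\cF,P)$, and $\{\cF_t\}_{t\geq0}$ is its augmented natural filtration. For a Banach space $X$, the space $L^2_\cF(\Omega;C([0,T];X))$ consists of the adapted continuous processes with $E\sup_t\|y(t)\|_X^2<\infty$.

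(H3) Functions are complex valued. We put $(v,\varphi)=\int_Iv\varphi\,dx$, $\|v\|_\infty=\sup_I|v|$ and $\langle s\rangle=1+|s|$. As in \cite{G}, $X_3=H^3(I)\cap H^2_0(I)$, and $X_3'$ is its dual with pivot space $L^2(I)$. Thus $L^2(I)\subset H^{-2}(I)\subset X_3'$.

(H4) The fields $a,b,f,g$ are progressively measurable, and their $W^{3,\infty}(I)$ norms are bounded by a deterministic constant. The fields $f$ and $g$ vanish at $x=0,1$. All four are extended by zero for $t>T$.

\subsection{Exact controllability of the nonlinear equation}

\begin{definition}\label{def}
Let $u$ be adapted and continuous on $[0,T)$. A solution of (\ref{sys}) on $[0,T)$ is an adapted process with paths in $C([0,T);C(\overline I))$ such that $y(0,t)=u(t)$, $y(1,t)=0$ and, for every $\varphi\in H^4(I)\cap H^2_0(I)$ and $t<T$,
\begin{equation}\label{weak}
i(y(t)-y_0,\varphi)+\int_0^t\big[(y,L\varphi)+u\varphi'''(0)+(F(y),\varphi)\big]ds=\int_0^t(ay+f,\varphi)ds+\int_0^t(by+g,\varphi)dw
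\end{equation}
almost surely.
\end{definition}

Our main result is the following.

\begin{theorem}\label{T1}
Let $\kappa\neq0$, $\eps>0$, $y_0\in H^1_0(I)$ and $y_1\in L^2(\Omega,\cF_T,P;X_3')$. There is an adapted control $u$, continuous on $[0,T)$, with
$$\int_0^T|u(t)|^2dt\leq\eps\qquad P\text{-a.s.},$$
for which (\ref{sys}) has a unique solution $y$ on $[0,T)$. This solution extends to an element of $L^2_\cF(\Omega;C([0,T];X_3'))$, and
$$y(T)=y_1\qquad P\text{-a.s.}$$
\end{theorem}

The space of targets is that of \cite{G}. There is no restriction on $T$, on the size of the data or on the sign of $\kappa$. More regular targets are attained in a stronger sense.

\begin{theorem}\label{T2}
In Theorem \ref{T1}, suppose that $y_1\in L^2(\Omega,\cF_T,P;H^1_0(I))$. Then $u$ can be chosen so that, in addition, the following hold almost surely.

i) $y\in C([0,T];H^{-2}(I))\cap L^2(0,T;C(\overline I))$ and
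$$\lim_{t\to T}\frac1{T-t}\int_t^T\|y(s)-y_1\|_\infty^2ds=0.$$

ii) If $p\geq2$, then $y\in L^{2p+1}(0,T;C(\overline I))$.
\end{theorem}

\begin{remark}
In Theorem \ref{T2}, the identity (\ref{weak}) also holds at $t=T$. For $p\geq2$ the integral of $(F(y),\varphi)$ converges absolutely. For $p=1$ we only obtain it as an improper integral, which converges because all the other terms do. We do not claim that (\ref{sys}) is well posed for every $L^2$ control.
\end{remark}

\begin{remark}
The choice $y_1=0$ gives global null controllability in the sense of Theorem \ref{T2}. The coefficients may be random and need not be analytic, and there may be an additive noise $g\,dw$.
\end{remark}

\subsection{The role of the nonlinearity}

The next result shows that $\kappa\neq0$ is necessary, and that the exponent $2p+1$ in Theorem \ref{T2} cannot be increased. In particular, the solutions in Theorem \ref{T1} must in general be unbounded as $t\to T$.

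\begin{theorem}\label{T3}
There are $\varphi\in C_0^\infty(I)$ and a bounded $\cF_T$-measurable random variable $\varsigma$ with the following property. Let $y$ be an adapted process with paths in $C([0,T];X_3')$ that satisfies (\ref{weak}) for all test functions in $C_0^\infty(I)$. Assume that $\kappa=0$, or that $y\in L^q(Q)$ a.s.\ for some $q>2p+1$. Then $P(y(T)=\varsigma\varphi)<1$.
\end{theorem}

We briefly describe the method. The control consists of pulses of amplitude $A$ and length $\tau$. Each pulse excites three waves with wave numbers of order $N\gg1$, and the nonlinearity mixes them into a slowly varying force on the whole interval. For $p\geq2$ this force moves the state by an amount of order $\tau A^{2p+1}$. For $p=1$ there is no cubic resonance of this kind. We then use a five-wave interaction of second order, which moves the state by an amount of order $\tau A^5N^{-4}$. In both cases the displacement can be kept of order one while the cost $\tau A^2$ tends to zero. We can therefore afford infinitely many corrections as the target is revealed.

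The idea of producing new control directions by fast oscillations is that of Agrachev and Sarychev \cite{AS,S}. The resonant creation of a zero mode appears in \cite{CDS}, and interacting waves serve as interior sources in \cite{KLU}. Our function spaces are variants of the Wiener algebra used in \cite{JMR,CDS}. That a distributed drift which is only integrable in time can reach every random target was shown in \cite{LYZ}. Theorem \ref{T3} is a variant of Peng's obstruction \cite{P}.

Section 2 treats well-posedness near a large, short pulse. The pulses are constructed in Section 3. Theorems \ref{T1} and \ref{T2} are proved in Section 4, and Theorem \ref{T3} in Section 5.

\section{Well-posedness}

\subsection{Uniqueness and function spaces}

Let $\Lambda$ be the self-adjoint operator $L$ with domain $H^4(I)\cap H^2_0(I)$. Let $\lambda_1\leq\lambda_2\leq\cdots$ be its eigenvalues, with real orthonormal eigenfunctions $\varphi_n$. It suffices to check (\ref{weak}) for $\varphi=\varphi_n$, because eigenfunction expansions of elements of the domain converge in $H^4(I)$.

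\begin{lemma}\label{uniq}
For given $y_0$ and $u$ there is at most one solution on $[0,T)$.
\end{lemma}

\begin{proof}
Let $z=y-\tilde y$ be the difference of two solutions and put $z_n=(z,\varphi_n)$. Then
$$idz_n+\lambda_nz_ndt=(az-F(y)+F(\tilde y),\varphi_n)dt+(bz,\varphi_n)dw.$$
Stop when $\|y\|_\infty+\|\tilde y\|_\infty$ reaches a given level. Apply It\^o's formula to $|z_n|^2$, take expectations and sum over $n$. The terms with $\lambda_n$ cancel, and Gronwall's inequality gives $z=0$ up to the stopping time.
\end{proof}

Put $\|\alpha\|_{1,1}=\|\alpha\|_\infty+\|\alpha'\|_{L^1(I)}$. This is a submultiplicative norm on $W^{1,1}(I)$. For large $\omega>0$, let $k=k(\omega)>0$ solve $k^4-\gamma k^2=\omega$, and put $\tilde k=(k^2-\gamma)^{1/2}$. The roots of $z^4+\gamma z^2=\omega$ are then $\pm ik$ and $\pm\tilde k$.

\begin{lemma}\label{eig}
We have $\lambda_n^{1/4}=\pi n+O(1)$ as $n\to\infty$, and $\sup_n\|\varphi_n\|_\infty<\infty$. Moreover, for $K\in\mathbb R$ and $m,n\geq1$,
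\begin{align}
|(e^{iKx}\alpha,\varphi_n)|&\leq C\|\alpha\|_{1,1}\langle\pi n-|K|\rangle^{-1},\label{e1}\\
|(v,\varphi_n)|&\leq C\|v\|_{W^{2,\infty}}n^{-2}\qquad\text{if }v(0)=v(1)=0,\label{e2}\\
|(v\varphi_m,\varphi_n)|&\leq C\|v\|_{W^{2,\infty}}\langle m-n\rangle^{-2}.\label{e3}
\end{align}
\end{lemma}

\begin{proof}
On $H^2\cap H^1_0$ the form $\int_I(|v''|^2-\gamma|v'|^2)dx$ has the eigenvalues $(\pi n)^4-\gamma(\pi n)^2$. Since $H^2_0$ has codimension two in this space, the min-max principle gives the asymptotics of $\lambda_n$. For large $n$ and $k=k(\lambda_n)=\pi n+O(1)$,
\begin{equation}\label{phin}
\varphi_n=c_1e^{ikx}+c_2e^{-ikx}+c_3e^{-\tilde kx}+c_4e^{-\tilde k(1-x)}.
\end{equation}
The conditions $\varphi_n(0)=\varphi_n(1)=0$ give $|c_3|+|c_4|\leq C(|c_1|+|c_2|)$, and the normalization then shows that all $c_j$ are bounded. Consequently, for $0\leq j\leq3$ and all $n$,
\begin{equation}\label{phin2}
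n^{-j}\varphi_n^{(j)}=e^{i\pi nx}\alpha_++e^{-i\pi nx}\alpha_-\qquad\text{with }\|\alpha_\pm\|_{1,1}\leq C.
\end{equation}
One integration by parts gives (\ref{e1}). Estimate (\ref{e2}) follows from
$$\lambda_n(v,\varphi_n)=(v'',\varphi_n''+\gamma\varphi_n)-[v'\varphi_n'']_0^1.$$

For (\ref{e3}) we may assume that $|m-n|$ is large, so that $|\lambda_m-\lambda_n|\geq c|m-n|(m+n)^3$. We have $(\lambda_m-\lambda_n)\varphi_m\varphi_n=J'$, where
$$J=\varphi_m'''\varphi_n-\varphi_m''\varphi_n'+\varphi_m'\varphi_n''-\varphi_m\varphi_n'''+\gamma(\varphi_m'\varphi_n-\varphi_m\varphi_n')$$
vanishes at both endpoints. Hence $(\lambda_m-\lambda_n)(v\varphi_m,\varphi_n)=-(v',J)$. By (\ref{phin2}) and another integration by parts, $|(v',J)|\leq C(m+n)^3|m-n|^{-1}\|v'\|_{1,1}$.
\end{proof}

Let $\cA$ be the separable Banach space with the norm
$$\|v\|_\cA=\sum_n|(v,\varphi_n)|.$$
Its elements are continuous and vanish at $x=0,1$, and $\|v\|_\infty\leq C\|v\|_\cA$. The group $e^{it\Lambda}$ is isometric and strongly continuous on $\cA$. Since $H^1_0=[H^2_0,L^2]_{1/2}$ (see \cite{LM}), we have $\sum n^2|(v,\varphi_n)|^2\leq C\|v\|^2_{H^1}$ on $H^1_0(I)$. Thus $H^1_0(I)\subset\cA$ continuously. To allow nonzero boundary values we put
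$$\cA^+=\cA\oplus\mathbb C\rho,\qquad\rho(x)=(1-x^2)^2.$$

Fix $\tau\in(0,1]$ and put $\ell=\log(e/\tau)$. For $t\leq\tau$ and a scalar function $c$, let
$$|c|_t=\sup_{[0,t]}|c|+\tau^{1/3}\sup_{0\leq s<s'\leq t}\frac{|c(s')-c(s)|}{(s'-s)^{1/3}}.$$
We use two spaces of functions on $\overline I\times[0,t]$, namely
\begin{align*}
\cY_t:&\quad v=\sum_nc_n(s)e^{i\lambda_ns}\varphi_n(x),&\|v\|_{\cY_t}&=\sum_n|c_n|_t,\\
\cB_t:&\quad v=\sum_jc_j(s)e^{i(\omega_js+K_jx)}\alpha_j(x),&\|v\|_{\cB_t}&=\inf\sum_j|c_j|_t\|\alpha_j\|_{1,1}.
\end{align*}
The infimum is over all such representations with real $\omega_j,K_j$. The norm of $\cB_t$ is submultiplicative and invariant under conjugation, and it dominates the supremum norm. By (\ref{phin2}), $\|v\|_{\cB_t}\leq C\|v\|_{\cY_t}$. Also $\cY_t\subset C([0,t];\cA)$. Finally, let
$$Dv(t)=\int_0^te^{i(t-s)\Lambda}v(s)ds.$$

\begin{lemma}\label{duh}
For $t\leq\tau$ we have
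\begin{equation}\label{atom}
\|D(ce^{i(\omega s+Kx)}\alpha)\|_{\cY_t}\leq C\tau|c|_t\|\alpha\|_{1,1}\sum_n\langle\pi n-|K|\rangle^{-1}\langle\tau(\lambda_n-\omega)\rangle^{-1/3},
\end{equation}
\begin{equation}\label{count}
\sup_{\omega\in\mathbb R}\sum_n\langle\tau(\lambda_n-\omega)\rangle^{-1/3}\leq C\tau^{-1/4},
\end{equation}
and $\|Dv\|_{\cY_t}\leq C\tau\ell\|v\|_{\cB_t}$.
\end{lemma}

\begin{proof}
Extend $c$ by a constant, so that $t=\tau$, and rescale time to $[0,1]$. Let $|\nu|\geq1$. Translating by $\pi/|\nu|$, we see that the integral of $e^{i\nu s}c(s)$ over an interval of length $d\leq1$ has modulus at most
$$C|c|_\tau\min\{d,\ |\nu|^{-1}+d|\nu|^{-1/3}\}\leq C|c|_\tau d^{1/3}\langle\nu\rangle^{-1/3}.$$
The last bound is trivial for $|\nu|<1$. With $\nu=\tau(\omega-\lambda_n)$ and (\ref{e1}), this proves (\ref{atom}).

By Lemma \ref{eig}, an interval of length $d\geq1$ contains at most $Cd^{1/4}$ eigenvalues. So the sum in (\ref{count}) is at most $C\sum_{j\geq0}2^{-j/3}(2^j/\tau)^{1/4}\leq C\tau^{-1/4}$. In the sum in (\ref{atom}), the terms with $|\pi n-|K||\leq1/\tau$ contribute at most $C\ell$. The others contribute at most $C\tau^{3/4}$, by (\ref{count}). This gives the last assertion.
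\end{proof}

\begin{lemma}\label{bdg}
Let $h$ be a progressively measurable scalar process with $|h|\leq H$, where $H$ is adapted, continuous and nondecreasing. Then
$$E\Big|\int_0^\cdot h\,dw\Big|_\tau+E\Big|\int_0^\cdot h\,ds\Big|_\tau\leq C\tau^{1/2}EH(\tau).$$
\end{lemma}

\begin{proof}
The bound for the second term is clear. For the first we use Lenglart's argument \cite{Le}. By scaling, take $\tau=1$. The Burkholder--Davis--Gundy inequality and Kolmogorov's criterion give
$$E\Big|\int_0^\cdot h1_{\{H\leq R\}}dw\Big|_1^8\leq CE\min\{H(1),R\}^8,$$
since $1/3<1/2-1/8$. Therefore
$$P\Big(\Big|\int_0^\cdot h\,dw\Big|_1>R\Big)\leq P(H(1)>R)+CR^{-8}E\min\{H(1),R\}^8.$$
Integrate over $R>0$.
\end{proof}

\subsection{Well-posedness near a pulse}

From now on,
\begin{equation}\label{A}
A=\tau^{-11/23}\ \text{ if }p=1,\qquad A=\tau^{-1/(2p+1)}\ \text{ if }p\geq2.
\end{equation}
In both cases $A^{-1}$, $\tau A^2$ and $\tau A^{2p}$ are positive powers of $\tau$. For a smooth function $U$ we put
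$$G_U=iU_t+LU+F(U).$$

\begin{definition}
An $(R,\tau)$-pulse is a function $U\in C^\infty(\overline I\times[0,\tau])$ such that
\begin{equation}\label{bc}
U_x(0,t)=U(1,t)=U_x(1,t)=0
\end{equation}
and
$$\|U\|_{\cB_\tau}\leq RA,\qquad\sup_t\|U(t)\|_{W^{2,\infty}}\leq R\tau^{-2},\qquad\|G_U\|_{\cB_\tau}\leq R\tau^{-1}.$$
\end{definition}

A \emph{trajectory} between two stopping times is a solution on that interval, in the sense of Definition \ref{def}, whose paths are continuous in $\cA^+$. Its control is $u=y(0,\cdot)$. Trajectories can be cut at stopping times and concatenated.

\begin{proposition}\label{stab}
Given $R\geq1$ and $\eps\in(0,1)$, there is $\tau_0>0$ such that the following holds for $\tau\leq\tau_0$. Let $\sigma$ be a finite stopping time. Let $U$ be an $(R,\tau)$-pulse and let $\|v_0\|_\cA\leq R$, where $U$ and $v_0$ are $\cF_\sigma$-measurable. Then there is a stopping time $\sigma'\in[\sigma,\sigma+\tau]$ with
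$$P(\sigma'<\sigma+\tau\mid\cF_\sigma)\leq\eps,$$
and there is a trajectory on $[\sigma,\sigma']$ that starts from $U(\cdot,0)+v_0$ and has the form
\begin{equation}\label{form}
y(\sigma+t)=\cE(t)U(t)+e^{it\Lambda}v_0+iDG_U(t)+z(t),\qquad|\cE(t)-1|\leq A^{-1},\quad\|z(t)\|_\cA\leq\eps.
\end{equation}
Here $\cE$ is a scalar process. In particular,
\begin{equation}\label{sup}
\|y(\sigma+t)\|_\infty\leq2\|U(t)\|_\infty+C(R)\ell.
\end{equation}
\end{proposition}

\begin{proof}
We shift time so that $\sigma=0$, and take all expectations conditionally on $\cF_\sigma$. Constants may depend on $R$, and $\tau$ is small.

\textbf{Step 1.} Put $a_0=a(0,t)$ and $b_0=b(0,t)$, and let
$$id\cE=a_0\cE dt+b_0\cE dw,\qquad\cE(0)=1.$$
This factor will make the noise acting on the pulse vanish at $x=0$. Let $\sigma_0=\tau\wedge\inf\{t:|\cE-1|_t>A^{-1}\}$. The running norms $|\cdot|_t$ and $\|\cdot\|_{\cY_t}$ are nondecreasing and left continuous in $t$. Hence $|\cE-1|_{\sigma_0}\leq A^{-1}$. By Lemma \ref{bdg}, $P(\sigma_0<\tau)\leq CA\tau^{1/2}$.

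Let $v^\circ=e^{it\Lambda}v_0+iDG_U$. By Lemma \ref{duh}, $\|v^\circ\|_{\cY_\tau}\leq C\ell$. Substitution in (\ref{weak}) shows that $y=\cE U+v^\circ+z$ is a solution, with $u=\cE U(0,\cdot)$, if
$$z=\Psi(z):=iD\big[(\cE-1)G_U+F(\cE U+v^\circ+z)-\cE F(U)\big]-i\mathcal J(v^\circ+z).$$
Here
$$\mathcal J(v)=\int_0^te^{i(t-s)\Lambda}\big\{[av+(a-a_0)\cE U+f]ds+[bv+(b-b_0)\cE U+g]dw\big\}.$$

\textbf{Step 2.} Let $\varrho\leq\sigma_0$ be a stopping time, and let $z,\tilde z$ be adapted with $\cY_\varrho$ norms at most $1$. We claim that
\begin{equation}\label{contr}
E\|\Psi(0)\|_{\cY_\varrho}\leq\vartheta,\qquad E\|\Psi(z)-\Psi(\tilde z)\|_{\cY_\varrho}\leq\vartheta E\|z-\tilde z\|_{\cY_\varrho},
\end{equation}
where $\vartheta=C\ell^2(A^{-1}+\tau A^{2p}+\tau^{1/2}A)$. Note that $\vartheta\to0$ as $\tau\to0$.

In the algebra $\cB_\varrho$ we have $\|U\|\leq RA$ and $\|(\cE-1)U+v^\circ+z\|\leq C\ell\leq CA$. So the bracket in $\Psi(0)$ has norm at most $C(\tau^{-1}A^{-1}+A^{2p}\ell)$, and the bracket in $\Psi(z)$ has Lipschitz constant at most $CA^{2p}$. Lemma \ref{duh} gives the claim for the term with $D$.

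For $\mathcal J$ we apply Lemma \ref{bdg} to each coefficient. By (\ref{e3}), for $t\leq\varrho$,
$$|(av,\varphi_n)|+|(bv,\varphi_n)|\leq H_n(t):=C\sum_m\langle m-n\rangle^{-2}\sup_{s\leq t\wedge\varrho}|(v(s),\varphi_m)|,$$
and $\sum_nH_n(\tau)\leq C\|v\|_{\cY_\varrho}$. The coefficients of $f$ and $g$ are $O(n^{-2})$, by (\ref{e2}). For the remaining terms put
$$\beta_n=\sup\{|(\phi U(t),\varphi_n)|:\ t\leq\tau,\ \|\phi\|_{W^{2,\infty}}\leq1,\ \phi(0)=0\}.$$
Applying (\ref{e1}) to each term of a representation of $U$, we get $\sum_{n\leq\tau^{-2}}\beta_n\leq CA\ell$. By (\ref{e2}), $\sum_{n>\tau^{-2}}\beta_n\leq C$. Summing over $n$ proves (\ref{contr}).

\textbf{Step 3.} Let $z^0=0$. Define $z^{j+1}=\Psi(z^j)$ on $[0,\sigma_j]$, and then
$$\sigma_{j+1}=\sigma_j\wedge\inf\{t\leq\sigma_j:\|z^{j+1}-z^j\|_{\cY_t}>2^{-j-1}\eps\}.$$
Then $\|z^j\|_{\cY_{\sigma_j}}\leq\eps$, and (\ref{contr}) gives $E\|z^{j+1}-z^j\|_{\cY_{\sigma_j}}\leq\vartheta^{j+1}$ by induction. For $\sigma'=\lim_j\sigma_j$ and small $\tau$, Markov's inequality yields
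$$P(\sigma'<\tau)\leq CA\tau^{1/2}+\eps^{-1}\sum_{j\geq0}(2\vartheta)^{j+1}\leq\eps.$$
The $z^j$ converge in $\cY_{\sigma'}$, uniformly on $\Omega$, to a limit $z$ of norm at most $\eps$. By (\ref{contr}), $z=\Psi(z)$ on $[0,\sigma']$.
\end{proof}

\section{Resonant pulses for the fourth order Schr\"odinger operator}

This section is deterministic, and $\kappa\neq0$. We show that the term $iDG_U$ in (\ref{form}) can produce any prescribed displacement.

\begin{theorem}\label{pulse}
Let $h\in\cA$ and $\eps>0$. There is $R\geq1$ such that, for a sequence of values $\tau\to0$, there are $(R,\tau)$-pulses $U$ that vanish near $t=0$ and $t=\tau$ and satisfy
\begin{equation}\label{P1}
\sup_t\|U(t)\|_{H^{-2}}\leq\eps,\qquad\sup_t\Big\|iDG_U(t)-\frac t\tau h\Big\|_{L^2}\leq\eps,\qquad\|iDG_U(\tau)-h\|_\cA\leq\eps.
\end{equation}
If $p\geq2$, they also satisfy
\begin{equation}\label{P2}
\int_0^\tau\|U(t)\|_\infty^{2p+1}dt\leq C(p,\kappa,\gamma)\|h\|_\cA+\eps.
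\end{equation}
\end{theorem}

\subsection{A resonant triple}

Let $r\in(2.44,2.45)$ be a root of $7r^3-25r^2+23r-9$. Then $8(r-1)^4=r^4-1$. Put
$$(q_1,q_2,q_3)=(1,\,2r-2,\,r),\qquad m^*=(2,1,-2),\qquad\mu_m=\sum_jm_jq_j^4\quad(m\in\mathbb Z^3).$$
Thus $2q_1+q_2=2q_3$ and $2q_1^4+q_2^4=2q_3^4$. Let $\Delta_m=(\sum_jm_jq_j)^4-\mu_m$.

\begin{lemma}\label{triple}
i) Each of the conditions $\sum_jm_jq_j=0$ and $\mu_m=0$ is equivalent to $m\in\mathbb Zm^*$. In particular, $\pm q_i\pm q_j\pm q_l\neq0$ for all indices and signs.

ii) If $l\notin\{i,j\}$, then $(\pm q_i\pm q_j\pm q_l)^4\neq q_i^4+q_j^4-q_l^4$.

iii) We have
$$\Gamma:=\frac2{\Delta_{(2,0,-1)}}+\frac4{\Delta_{(1,1,-1)}}+\frac2{\Delta_{(-1,0,2)}}+\frac1{\Delta_{(0,-1,2)}}>0.$$
\end{lemma}

\begin{proof}
i) The cubic has no rational root, so $r$ has degree three over $\mathbb Q$. Since $49r^4=464r^2-512r+225$, the number $r^4$ is irrational too. Now use
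$$\sum_jm_jq_j=(m_1-2m_2)+(2m_2+m_3)r,\qquad\mu_m=(m_1-2m_2)+(2m_2+m_3)r^4.$$

ii) By strict convexity, two pairs of real numbers with the same sum and the same sum of fourth powers coincide. Equality in ii) would therefore force $q_l\in\{q_i,q_j\}$. But $q_1,q_2,q_3$ are distinct.

iii) The four denominators are, in order,
$$(r-2)^4+r^4-2\in(33,35),\quad-\tfrac78(r^4-1)<-30,\quad(2r-1)^4-2r^4+1\in(155,162),\quad14.$$
Hence $\Gamma>\frac2{35}-\frac4{30}+\frac2{162}+\frac1{14}>0$.
\end{proof}

\begin{remark}
Part iii) is where the case $p=1$ needs the fourth order. With squares in place of fourth powers, the resonant triple is $(1,4,3)$, the denominators are $8,-4,8,2$, and $\Gamma=0$. This cancellation is expected for the integrable cubic Schr\"odinger equation; see \cite{ZS}.
\end{remark}

\subsection{The stationary problem at high frequency}

Let $N$ be a large parameter, and put
\begin{equation}\label{scale}
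\tau=N^{-23/8},\qquad\delta=\frac1{\tau N^3}=N^{-1/8},\qquad s=\frac t\tau.
\end{equation}
We consider families, indexed by $N$, of smooth functions $\alpha(x,s)$ that are $1$-periodic in $s$. Define
\begin{align*}
\cL&=\Big\{\alpha:\ \sup_{N,s}\|(N^{-1}\partial_x)^j\partial_s^l\alpha\|_{L^1(I)}<\infty\text{ for all }j,l\geq0\Big\},\\
\cS&=\{\alpha:\ \alpha,\alpha_x\in\cL\},\qquad\cV_q=e^{iqNx}\cS+e^{-iqNx}\cS.
\end{align*}
Let $\cV$ be the set of finite sums of elements of the $\cV_q$ with $q\geq0$, and define $\cV_+$ in the same way with $q>0$. The following facts are immediate.
\begin{itemize}
\item $\cS$ and $\cV$ are algebras, and $\cV\cL\subset\cL$. For $\alpha\in\cS$, each $(N^{-1}\partial_x)^j\partial_s^l\alpha$ is bounded in $W^{1,1}(I)$.
\item $N^{-1}\cV\subset N^{-1}\cL\subset\cV_q$ for every $q$.
\item $e^{-zx}$ and $e^{-z(1-x)}$ belong to $N^{-1}\cL$ if $\operatorname{Re}z\geq cN$ and $|z|\leq CN$.
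\item Elements of $\cV_+$ are $O(N^{-1})$ in $H^{-2}(I)$, by an integration by parts.
\end{itemize}

We shall meet frequencies $\omega=\mu N^4+\mu'N^3$ with fixed real $\mu\neq0$ and $\mu'$. If $\mu>0$, then
\begin{equation}\label{k}
k(\omega)=\mu^{1/4}N+\tfrac14\mu'\mu^{-3/4}+O(N^{-1}).
\end{equation}
An unbounded set of large values of $N$ is called \emph{admissible} for $\omega$ if $\mu<0$, or if $\mu>0$ and $\inf_N|\cos k(\omega)|>0$. Finitely many frequencies always have a common admissible set. Indeed, by (\ref{k}), the inequality $|\cos k(\omega)|\leq c$ excludes a subset of measure $O(c)$ from each distant unit interval.

Put $\cH_\mu=\cV_{\mu^{1/4}}$ for $\mu>0$, and $\cH_\mu=N^{-1}\cL$ for $\mu<0$.

\begin{lemma}\label{ode}
Let $N$ be large and run through an admissible set for $\omega$. Then $\omega$ is not an eigenvalue of $\Lambda$, and the following hold.

i) Suppose that $(L-\omega)v\in N^3\cL$, and that the values of $v$ and $N^{-1}v_x$ at $x=0,1$ are bounded together with all their $s$-derivatives. Then $v\in\cH_\mu$.

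ii) If $\alpha\in\cS$, $q\in\mathbb R$ and $q^4\neq\mu$, then
$$N^4(\Lambda-\omega)^{-1}(e^{iqNx}\alpha)\in\frac{e^{iqNx}\alpha}{q^4-\mu}+\cH_\mu.$$
\end{lemma}

\begin{proof}
For the roots $z$ of $\Xi(z)=z^4+\gamma z^2-\omega$, the numbers $z/N$ converge to the four fourth roots of $\mu$. Thus $|\Xi'(z)|\geq cN^3$. Put $x_z=0$ if $\operatorname{Re}z\leq0$, and $x_z=1$ otherwise. For $\phi\in\cL$, a particular solution of $(L-\omega)v=N^3\phi$ is
$$\sum_z\frac{N^3}{\Xi'(z)}v_z,\qquad v_z(x)=\int_{x_z}^xe^{z(x-x')}\phi(x')dx'.$$
If $z=\pm ik$, then $e^{-zx}v_z\in\cS$, so $v_z\in\cH_\mu$. Otherwise $|\operatorname{Re}z|\geq cN$ and $\|v_z\|_{L^1}\leq C/N$. The equation $\partial_xv_z=zv_z+\phi$ then gives $v_z\in N^{-1}\cL$ by induction. Hence the particular solution lies in $\cH_\mu$ and has bounded boundary data.

It remains to add a homogeneous solution. For $\mu>0$, use the basis $\cos kx$, $\sin kx$, $e^{-\tilde kx}$, $e^{-\tilde k(1-x)}$. Up to $o(1)$, the matrix of the data $v(0)$, $v'(0)/k$, $v(1)$, $v'(1)/k$ is
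$$\begin{pmatrix}1&0&1&0\\0&1&-1&0\\\cos k&\sin k&0&1\\-\sin k&\cos k&0&1\end{pmatrix},$$
whose determinant has modulus $2|\cos k|$. For $\mu<0$, use the basis $e^{z(x-x_z)}$. The matrix of the data $v,N^{-1}v'$ then tends to a block diagonal matrix with two invertible Vandermonde blocks. In both cases the inverse matrix is bounded and the basis lies in $\cH_\mu$. This proves that $\omega$ is not an eigenvalue, and it proves i).

Part ii) follows from i), since $(L-\omega)(e^{iqNx}\alpha)\in N^4(q^4-\mu)e^{iqNx}\alpha+N^3\cL$.
\end{proof}

\subsection{Elementary pulses}

Fix $\xi\in\mathbb R$, put $\xi'=2\xi/(1-r^{-3})$, and let
$$\omega_1=N^4+\xi'N^3,\qquad\omega_2=q_2^4N^4,\qquad\omega_3=q_3^4N^4+\xi'N^3,\qquad\omega(m)=\sum_jm_j\omega_j.$$
Then $\omega(m^*)=0$. Put $k_j=k(\omega_j)$ and $\theta_j=k_j(1-x)+\pi/4$. By (\ref{k}),
\begin{equation}\label{phase}
2\theta_1+\theta_2-2\theta_3=(\xi+O(N^{-1}))(1-x)+\pi/4.
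\end{equation}
There is a real solution of $L\Phi_j=\omega_j\Phi_j$ that satisfies (\ref{bc}) and has the form
$$\Phi_j=2\cos\theta_j+c_1\sin k_j(1-x)+c_2e^{-\tilde k_j(1-x)}+c_3e^{-\tilde k_jx}.$$
Indeed, the three conditions form a triangular system up to exponentially small terms. They give $c_2=-\sqrt2+o(1)$, $c_1=O(N^{-2})$ and $|c_3|\leq2+o(1)$. Therefore, for large $N$,
\begin{equation}\label{Phi}
\Phi_j\in e^{i\theta_j}+e^{-i\theta_j}+N^{-1}\cL\subset\cV_{q_j},\qquad\|\Phi_j\|_\infty\leq6.
\end{equation}

Let $\cQ$ be the class of finite sums
$$W=\sum_{m_1+m_2+m_3=1}W^m(x,s)e^{i\omega(m)t},\qquad W^m\in\cV.$$
It is closed under products $WW'\overline{W''}$. Expanding the coefficients in Fourier series in $s$, we see that elements of $\cQ$ are bounded in $\cB_\tau$. Let $\cP\subset\cQ$ consist of the sums $\sum_{j=1}^3v_je^{i\omega_jt}$ with $v_j\in\cV_{q_j}$.

By Lemma \ref{triple} i), the only index in these sums with $\mu_m=0$ is $m^*$. We put
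$$\Pi W=W^{m^*},\qquad\cR W=\sum_{m\neq m^*}e^{i\omega(m)t}\cR_mW^m,\qquad\cR_m=N^3(\Lambda-\omega(m))^{-1}.$$
Only finitely many $\cR_m$ will be used, and $N$ runs through a set that is admissible for the corresponding frequencies. By Lemma \ref{ode} i), $\cR\cQ\subset\cQ$ and $\cR\cP\subset\cP$. Moreover,
\begin{equation}\label{R}
(i\partial_t+L)\cR W=N^3(W-\Pi W+i\delta\partial_s\cR W).
\end{equation}

\begin{lemma}\label{elem}
Let $p_*=\max\{5,2p+1\}$. There is a finite set $\mathcal T$ of trigonometric polynomials, depending only on $p$, whose linear span contains the cosine and which has the following property.

Let $\Theta\in\mathcal T$, $\xi\in\mathbb R$ and $\zeta\in\mathbb C$, and let $\chi\geq0$ be smooth and $1$-periodic. Then there is $U\in A\cQ$ that satisfies (\ref{bc}) and vanishes for $s\notin\operatorname{supp}\chi$, such that $\sup_t\|U(t)\|_{H^{-2}}\to0$ as $N\to\infty$ and
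\begin{equation}\label{res}
\tau G_U\in\zeta\chi(s)^{p_*}\Theta\big(\xi(1-x)+\pi/4\big)+\cV_++\delta\cQ.
\end{equation}
If $p\geq2$, then also $\limsup_N\int_0^\tau\|U\|_\infty^{2p+1}dt\leq C(p,\kappa)|\zeta|\int_0^1\chi^{p_*}ds$.
\end{lemma}

\begin{proof}
For $c\in\mathbb C$ and $\beta\geq0$ to be chosen, put
$$W_0=c\chi(s)\big(\Phi_1e^{i\omega_1t}+\beta\Phi_2e^{i\omega_2t}+\beta\Phi_3e^{i\omega_3t}\big)\in\cP.$$
Then $(i\partial_t+L)W_0=iN^3\delta\partial_sW_0$. All corrections below lie in the range of $\cR$, and all operations are local in $s$. This gives (\ref{bc}) and the assertion on the support.

\textbf{Step 1. The case $p\geq2$.} Let $W_j=-i\cR\partial_sW_{j-1}\in\cP$ and
$$U=A\sum_{j=0}^{12}\delta^jW_j-\delta\cR F(W_0).$$
We have $A\leq N^{23/40}\leq\delta^{-11}$ and $\tau A^{2p+1}=1$. By (\ref{R}), the terms coming from the sum telescope, and
$$\tau(i\partial_t+L)U\in-F(W_0)+\Pi F(W_0)+\delta\cQ.$$
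Since $U\in A(W_0+\delta\cQ)$, we also have $\tau F(U)\in F(W_0)+\delta\cQ$. Thus $\tau G_U\in\Pi F(W_0)+\delta\cQ$. Moreover, $\|U\|_{H^{-2}}\leq C(A/N+\delta)\to0$.

The function $\Pi F(W_0)$ is $\kappa|c|^{2p}c\chi^{2p+1}$ times a fixed polynomial in $\Phi_1,\beta\Phi_2,\beta\Phi_3$. Insert (\ref{Phi}) and expand. By Lemma \ref{triple} i), the exponential $e^{i\sum m_j\theta_j}$ lies in $\cV_+$ unless $m\in\mathbb Zm^*$. With (\ref{phase}) we obtain
$$\Pi F(W_0)\in\kappa|c|^{2p}c\chi^{2p+1}\Theta_\beta\big(\xi(1-x)+\pi/4\big)+\cV_+.$$
Here $\Theta_\beta$ is a trigonometric polynomial whose coefficients are polynomials in $\beta$ of degree at most $2p+1$. The coefficient of $\beta^3$ comes from the term $(p+1)\binom p2\Phi_1^{2p-2}\Phi_2\Phi_3^2$, and it equals
$$2(p+1)\binom p2\binom{2p-2}p\cos\neq0.$$
By Lagrange interpolation in $\beta$, the span of $\mathcal T=\{\Theta_0,\ldots,\Theta_{2p+1}\}$ contains the cosine. Choose $\beta$ with $\Theta_\beta=\Theta$, and $c$ with $\kappa|c|^{2p}c=\zeta$. This gives (\ref{res}). The last assertion follows from (\ref{Phi}) and $\tau A^{2p+1}=1$.

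\textbf{Step 2. The expansion for $p=1$.} Take $\beta=1$ and $\mathcal T=\{\cos\}$. Now $A=N^{11/8}=\delta^{-11}$ and $A^2=N^3\delta^2$. Put $Z_{-1}=0$ and define recursively
$$Z_j=\sum_{j_1+j_2+j_3=j}W_{j_1}W_{j_2}\overline{W_{j_3}},\qquad W_j=-\cR(i\partial_sW_{j-1}+\kappa Z_{j-2}),\qquad U=A\sum_{j=0}^{12}\delta^jW_j.$$
By (\ref{R}),
$$G_U\in AN^3\Big(\kappa\delta^2\sum_{j=0}^{10}\delta^j\Pi Z_j+\delta^{13}\cQ\Big).$$

We claim that $W_j\in\cP+N^{-1}\cQ$ for all $j$. By induction it suffices to show that $\cR(\cP\cP\overline\cP)\subset\cP+N^{-1}\cQ$. Consider a term with frequency $\omega_i+\omega_j-\omega_l$. If $l\in\{i,j\}$, its image under $\cR$ lies in $\cP$, by Lemma \ref{ode} i). Otherwise it lies in $N^{-1}\cQ$, by Lemma \ref{triple} ii) and Lemma \ref{ode} ii). This proves the claim.

The index $m^*$ cannot be produced by three factors from $\cP$. Hence $N\Pi Z_j\in\cV$ for all $j$, and $\Pi Z_0=\Pi Z_1=0$ because $W_0,W_1\in\cP$. As $\tau AN^3=\delta^{-12}$ and $N=\delta^{-8}$, we arrive at
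\begin{equation}\label{Z2}
\tau G_U\in\kappa N\Pi Z_2+\delta\cQ.
\end{equation}

Next we estimate $U$ in $H^{-2}$. By the claim and Lemma \ref{triple} i), all coefficients of $W_j$ and $Z_j$ lie in $\cV_+$. So each coefficient $v=W_j^m$ satisfies $(L-\omega(m))v\in N^3\cV_+$, with $m\neq m^*$. Consequently
$$\|v\|_{H^{-2}}\leq CN^{-4}\big(\|v\|_{H^2}+\|(L-\omega(m))v\|_{H^{-2}}\big)\leq CN^{-2},$$
and $\|U\|_{H^{-2}}\leq CAN^{-2}\to0$.

\textbf{Step 3. The five-wave coefficient.} We have $W_2\in-\kappa\cR Z_0+\cP$ and $\Pi Z_2=\Pi(2|W_0|^2W_2+W_0^2\overline{W_2})$. Collecting the terms with index $m^*$ gives
\begin{align*}
N\Pi Z_2=-\kappa|c|^4c\chi^5N\Big[&2\Phi_2\Phi_3\cR_{(2,0,-1)}(\Phi_1^2\Phi_3)+4\Phi_1\Phi_3\cR_{(1,1,-1)}(\Phi_1\Phi_2\Phi_3)\\
&+2\Phi_1\Phi_2\cR_{(-1,0,2)}(\Phi_1\Phi_3^2)+\Phi_1^2\cR_{(0,-1,2)}(\Phi_2\Phi_3^2)\Big].
\end{align*}
Insert (\ref{Phi}). By Lemma \ref{ode}, the operator $N\cR_m$ maps $N^{-1}\cL$ into $\cH_{\mu_m}$. Modulo $\cH_{\mu_m}$, it divides each exponential with wave number $qN+O(1)$ by $q^4-\mu_m$.

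The remainders in $\cH_{\mu_m}$ contribute only elements of $\cV_+$. For the first term this is clear, since $\mu_m=2-r^4<0$. For the other three terms, $\mu_m$ equals $q_3^4-q_1^4$, $q_1^4+q_2^4$ and $2q_1^4$, respectively. In each case $\mu_m^{1/4}$ lies strictly between $|q_i-q_j|$ and $q_i+q_j$, where $\Phi_i\Phi_j$ is the outer factor. So the wave numbers cannot cancel.

Among the products of five exponentials, only $e^{\pm i(2\theta_1+\theta_2-2\theta_3)}$ have bounded wave number, by Lemma \ref{triple} i). For these the divisor is $\Delta_m$. Using (\ref{phase}), we find
$$\kappa N\Pi Z_2\in-2\kappa^2\Gamma|c|^4c\chi^5\cos\big(\xi(1-x)+\pi/4\big)+\cV_+.$$
Since $\Gamma\neq0$, we can choose $c$ with $-2\kappa^2\Gamma|c|^4c=\zeta$. Then (\ref{Z2}) gives (\ref{res}).
\end{proof}

\subsection{Proof of Theorem \ref{pulse}}

\textbf{Step 1.} We show that $h$ is a limit in $\cA$ of finite sums
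\begin{equation}\label{dec}
\tilde h=\sum_lh_l\in H^1_0(I),\qquad h_l=\zeta_l\Theta^{(l)}\big(\xi_l(1-x)+\pi/4\big),\qquad\sum_l|\zeta_l|\leq C\|h\|_\cA,
\end{equation}
with $\Theta^{(l)}\in\mathcal T$ and $C=C(p,\gamma)$. It suffices to do this for $h=\varphi_n$, with $C$ independent of $n$.

The function $e^{-x}$, $x\geq0$, extends to a Schwartz function on $\mathbb R$, and dilations preserve the $L^1$ norm of a Fourier transform. By (\ref{phin}), it follows that $\varphi_n(x)=\int e^{i\xi(1-x)}d\nu_n(\xi)$ on $\overline I$, where the measures $\nu_n$ have uniformly bounded total variation and finite first moments. For the finitely many small $n$, extend $\varphi_n$ itself to a Schwartz function.

Discretizing $\nu_n$ gives finite exponential sums that converge to $\varphi_n$ in $C^1(\overline I)$. After subtracting small multiples of $1$ and $\cos\pi x$, they converge in $H^1_0(I)$, and hence in $\cA$. Finally, $e^{i\xi(1-x)}$ is a fixed linear combination of the two functions $\cos(\pm\xi(1-x)+\pi/4)$, and the cosine lies in the span of $\mathcal T$. This proves (\ref{dec}). We fix $\tilde h$ so close to $h$ that the error is at most $\eps/2$ in both $\cA$ and $L^2(I)$.

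\textbf{Step 2.} Choose smooth $1$-periodic functions $\chi_l\geq0$ with $\int_0^1\chi_l^{p_*}ds=1$, whose supports are pairwise disjoint and do not meet $\mathbb Z$. Put $\psi_l=\chi_l^{p_*}-1$, and let $M$ be a large integer. Apply Lemma \ref{elem} with the data $\Theta^{(l)},\xi_l,-i\zeta_l,\chi_l(M\cdot)$, using one admissible set of $N$ for all $l$. Let $U$ be the sum of the resulting functions. Their time supports are disjoint, so the corresponding functions $G$ add up. Therefore
\begin{equation}\label{sum}
i\tau G_U=\tilde h+\sum_l\psi_l(Ms)h_l+V+\delta V',\qquad V\in\cV_+,\quad\sup_N\|V'\|_{\cB_\tau}<\infty.
\end{equation}
Since $AN^2\leq\tau^{-2}$, the function $U$ is an $(R,\tau)$-pulse, with $R$ independent of $N$. For large $N$, Lemma \ref{elem} and (\ref{dec}) give (\ref{P2}) and the first inequality in (\ref{P1}).

\textbf{Step 3.} We apply $\tau^{-1}D$ to (\ref{sum}) and let $N\to\infty$ with $M$ fixed. By strong continuity, $\tau^{-1}D\tilde h(t)-(t/\tau)\tilde h\to0$ in $\cA$, uniformly in $t$. By Lemma \ref{duh}, the term $\delta V'$ contributes $O(\delta\ell)$ in $\cY_\tau$.

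For $V$, expand the amplitudes in Fourier series in $s$ and use (\ref{atom}) with $\omega=0$ and $|K|=qN$, $q>0$. Split the sum at $\pi n=qN/2$ and use (\ref{count}). We obtain
$$\|\tau^{-1}DV\|_{\cY_\tau}\leq CN^{-1}\tau^{-1/4}+C(\tau N^4)^{-1/3}\log N\longrightarrow0.$$

It remains to treat a term $\psi_l(Ms)h_l$. By strong continuity in $L^2(I)$,
$$\tau^{-1}D(\psi_l(Ms)h_l)(t)=h_l\int_0^{t/\tau}\psi_l(Ms)ds+o(1)=O(M^{-1})+o(1)\quad\text{in }L^2(I).$$
The function $h_l$ need not vanish at the endpoints, so the estimate in $\cA$ requires more care. Put $\Psi_M(\nu)=|\int_0^1e^{-i\nu s}\psi_l(Ms)ds|$. As $\psi_l$ has mean zero, $\Psi_M(\nu)\leq C(M)\min\{|\nu|,|\nu|^{-1}\}$. By (\ref{e1}),
$$\|\tau^{-1}D(\psi_l(Ms)h_l)(\tau)\|_\cA\leq C\sum_n\frac{\Psi_M(\tau\lambda_n)}n\longrightarrow\frac C4\int_0^\infty\Psi_M(\nu)\frac{d\nu}\nu,$$
with $C$ independent of $M$. Here we view the series as a Riemann sum in the variable $\pi n\tau^{1/4}$ and use dominated convergence. Now
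$$\Psi_M(M\nu)=\Psi_1(\nu)\Big|\frac1M\sum_{j=0}^{M-1}e^{-ij\nu}\Big|,$$
so the last integral tends to zero as $M\to\infty$, again by dominated convergence. Choosing first $M$ and then $N$ large completes the proof of (\ref{P1}). \qed

\section{Proof of Theorem \ref{T1} and Theorem \ref{T2}}

\subsection{Steering in an arbitrarily short time}

We write $[v,\eta]$ for the line segment between $v$ and $\eta$.

\begin{proposition}\label{steer}
Let $\kappa\neq0$ and $\eps\in(0,1)$, and let $\sigma$ be a finite stopping time. Let $y_*\in\cA^+$ and $\eta\in\cA$ be $\cF_\sigma$-measurable. There are a stopping time $\sigma'\geq\sigma$ and a trajectory on $[\sigma,\sigma']$ starting from $y_*$ such that, almost surely, $y(\sigma')\in\cA$ and
\begin{equation}\label{S1}
\|y(\sigma')-\eta\|_\cA\leq\eps,\qquad\int_\sigma^{\sigma'}(1+\|y\|_\infty^2)dt\leq\eps,\qquad\sup_t\operatorname{dist}_{H^{-2}}(y(t),[y_*,\eta])\leq\eps.
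\end{equation}
If $p\geq2$, then on the event $\{y_*\in\cA\}$ we also have
\begin{equation}\label{S2}
\int_\sigma^{\sigma'}\|y\|_\infty^{2p+1}dt\leq C(p,\kappa,\gamma)\big(\|y_*-\eta\|_\cA+\eps\big),
\end{equation}
except on a set of probability at most $\eps$.
\end{proposition}

\begin{proof}
\textbf{Step 1.} We describe one \emph{move} with tolerance $\eps'$. It starts at a stopping time from a state $y^\circ=c\rho+v_0$ with $v_0\in\cA$. It consists of one application of Proposition \ref{stab}, with $\eps'$ in place of $\eps$. We say that it \emph{succeeds} if it lasts for the whole time $\tau$.

Since $\cA$ is separable, we can split $\Omega$ into countably many events, known at the starting time, on each of which the following holds. Either $c=0$, or $c$ is nonzero and bounded. Also, $v_0$ and $\eta$ are within $\eps'$ in $\cA$ of deterministic elements $v^\flat$ and $\eta^\flat$. We treat each event separately, with its own $R$ and $\tau$. For small $\tau$ we have $\|e^{it\Lambda}v_0-v_0\|_\cA\leq3\eps'$ on $[0,\tau]$.

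If $c\neq0$, we switch off the boundary value. Take $U=c\chi_0(t/\tau)\rho$, where $\chi_0$ is smooth, $\chi_0(0)=1$ and $\chi_0(1)=0$. This is an $(R,\tau)$-pulse with $R$ independent of $\tau$, and
$$iDG_U(t)=c(1-\chi_0(t/\tau))\rho+o(1)\quad\text{in }L^2(I),$$
uniformly in $t$. By (\ref{form}), the state stays within $C\eps'$ of $y^\circ$ in $L^2(I)$. If the move succeeds, it ends in $\cA$.

If $c=0$, take the pulse of Theorem \ref{pulse} for $h=\eta^\flat-v^\flat$ and $\eps'$. By (\ref{form}) and (\ref{P1}), the state after time $t$ is within $C\eps'$ of $v_0+(t/\tau)(\eta-v_0)$ in $H^{-2}(I)$. If the move succeeds, it ends within $C\eps'$ of $\eta$ in $\cA$.

In both cases the state stays within $C\eps'$ of $[y^\circ,\eta]$ in $H^{-2}(I)$, where $C$ depends only on $\gamma$. The move fails with conditional probability at most $\eps'$. By (\ref{sup}), the integral of $1+\|y\|_\infty^2$ over the move is at most $C(R)\tau A^2$, and we take $\tau$ so small that this is at most $\eps'$.

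\textbf{Step 2.} Make moves one after another, the $j$-th with tolerance $c_02^{-j}\eps$, where $c_0>0$ is a small constant. Stop after the first successful move with $c=0$. By the Borel--Cantelli lemma, only finitely many moves fail. A successful move with $c\neq0$ is followed by a move with $c=0$. Hence the procedure stops almost surely.

The distance to $[y_*,\eta]$ is a convex function that vanishes at $\eta$. So a move with tolerance $\eps'$ increases it by at most $C\eps'$. Summing the tolerances gives (\ref{S1}).

If $y_*\in\cA$ and the first move succeeds, it is the only move. Then (\ref{S2}) follows from (\ref{sup}) and (\ref{P2}), since $\tau\ell^{2p+1}$ can be made arbitrarily small.
\end{proof}

\subsection{Proof of Theorem \ref{T1}}

\textbf{Step 1. Intermediate targets.} Let $X=X_3'$. The space $\cA$ is dense in $X$, and $\cF_T$ is generated by $\bigcup_{t<T}\cF_t$. So for each $k\geq1$ there is an $\cA$-valued random variable $\eta_k$, with finitely many values and measurable with respect to some $\cF_t$ with $t<T$, such that
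$$E\|\eta_k-y_1\|_X^2\leq4^{-k}.$$
Put $\eta_{-1}=\eta_0=y_0$. Then
\begin{equation}\label{eta}
\sum_k\|\eta_k-y_1\|_X\in L^2(\Omega).
\end{equation}

Let $\eps_k=2^{-k-1}$ for $k\geq0$. Proposition \ref{stab} with $U=0$ gives a deterministic $\tau_k>0$ with the following property. Suppose that, at a stopping time at which $\eta_k$ is known, the state is within $\eps_k$ of $\eta_k$ in $\cA$. Then it can be continued with $u=0$, staying within $3\eps_k$ of $\eta_k$ in $\cA$, for a random time which equals $\tau_k$ with conditional probability at least $1-\eps_k$. We call this continuation a \emph{rest}. A rest is \emph{full} if its length is $\tau_k$.

Choose $0=t_0<t_1<\cdots$ with $t_k\to T$, such that $\eta_k$ is $\cF_{t_k}$-measurable and $T-t_k\leq\tau_k$ for $k\geq1$. Put
$$\eps_k'=\eps_k\min\{1,\ \eps,\ t_{k+1}-t_k,\ T-t_{k+1}\}.$$

\textbf{Step 2. The control.} Suppose that a trajectory has been constructed on $[0,t_k]$. From time $t_k$ on, we alternately steer to $\eta_k$ by Proposition \ref{steer} and rest. The $j$-th steering, $j\geq1$, has tolerance $2^{-j}\eps_k'$.

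Each rest is full with conditional probability at least $1/2$. If the procedure ran forever, infinitely many rests would be full, by the conditional Borel--Cantelli lemma. So it almost surely passes $t_{k+1}$ after finitely many phases. We cut the trajectory at $t_{k+1}$, where the state lies in $\cA^+$, and go on to the next interval.

This defines a solution $y$ on $[0,T)$ with the adapted continuous control $u=y(0,\cdot)$. It is unique by Lemma \ref{uniq}.

\textbf{Step 3. Estimates.} Let $B_k\subset[t_k,t_{k+1}]$ be the set of times spent in steering. Then
\begin{equation}\label{Bk}
\int_{B_k}(1+\|y\|_\infty^2)dt\leq\eps_k',\qquad\|y(t)-\eta_k\|_\cA\leq3\eps_k\quad\text{for }t\in[t_k,t_{k+1}]\setminus B_k.
\end{equation}
The control vanishes outside $\bigcup_kB_k$, and $|u|\leq\|y\|_\infty$. Hence $\int_0^T|u|^2dt\leq\sum_k\eps_k'\leq\eps$.

The first steering in $[t_k,t_{k+1}]$ ends before $t_{k+1}$. Every later one starts within $3\eps_k$ of $\eta_k$ in $\cA$. By (\ref{S1}), $\|y-\eta_k\|_{H^{-2}}\leq C\eps_k$ from the end of the first steering up to $t_{k+1}$. In particular, $\|y(t_k)-\eta_{k-1}\|_{H^{-2}}\leq C\eps_k$. Applying (\ref{S1}) to the first steering as well, we get
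\begin{equation}\label{track}
\operatorname{dist}_{H^{-2}}\big(y(t),[\eta_{k-1},\eta_k]\big)\leq C\eps_k\qquad\text{for all }t\in[t_k,t_{k+1}],
\end{equation}
with a deterministic constant $C$. By (\ref{eta}) and (\ref{track}), $y(t)\to y_1$ in $X_3'$ almost surely as $t\to T$, and $\sup_t\|y(t)\|_{X_3'}\in L^2(\Omega)$. \qed

\subsection{Proof of Theorem \ref{T2}}

Now $y_1\in L^2(\Omega,\cF_T,P;\cA)$, and we carry out the same construction with $X=\cA$.

i) Continuity in $H^{-2}(I)$ follows from (\ref{eta}) and (\ref{track}). For $t\in[t_k,t_{k+1})$, (\ref{Bk}) gives
$$\int_t^T\|y-y_1\|_\infty^2ds\leq C(T-t)\sup_{j\geq k}\big(\eps_j+\|\eta_j-y_1\|_\cA\big)^2+2(1+\|y_1\|_\infty^2)\sum_{j\geq k}\eps_j'.$$
Since $\sum_{j\geq k}\eps_j'\leq2\eps_k(T-t)$, the remaining assertions of i) follow.

ii) Let $p\geq2$. Consider the event that the first rest after $t_k$ is not full, or that $y(t_k)\in\cA$ and the first steering after $t_k$ violates (\ref{S2}). Here the rest is taken before it is cut at $t_{k+1}$. This event has probability at most $2\eps_k$, so almost surely it occurs for only finitely many $k$.

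For $k\geq1$ a full rest covers the remainder of $[t_k,t_{k+1}]$, because $\tau_k\geq T-t_k$. Thus, for all large $k$, the set $B_k$ consists of one steering, and $\|y(t_k)-\eta_{k-1}\|_\cA\leq3\eps_{k-1}$. By (\ref{S2}),
$$\int_{B_k}\|y\|_\infty^{2p+1}dt\leq C\big(\eps_k+\|\eta_k-\eta_{k-1}\|_\cA\big).$$
The right-hand side is summable, by (\ref{eta}). The solution is almost surely bounded outside $\bigcup_kB_k$, and also on each interval $[0,t_k]$. This proves ii). \qed

\section{Proof of Theorem \ref{T3}}

Take a real $\varphi\in C_0^\infty(I)$ with $(\varphi,\varphi)=1$, and put
$$t_j=T(1-e^{-j^2}),\qquad\varsigma=\sum_{j\geq1}3^{-j}\operatorname{sgn}\big(w(t_{j+1})-w(t_j)\big).$$
Suppose that $y(T)=\varsigma\varphi$ almost surely, and let $Y(t)=(y(t),\varphi)$. Then $Y(T)=\varsigma$ and
$$idY=\big[(y,a\varphi-L\varphi)+(f,\varphi)-(F(y),\varphi)\big]dt+\big[(y,b\varphi)+(g,\varphi)\big]dw.$$

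The functions $a\varphi$, $b\varphi$ and $L\varphi$ are bounded in $X_3$. Hence all the integrands except $(F(y),\varphi)$ are almost surely bounded on $[0,T]$. The term $(F(y),\varphi)$ vanishes if $\kappa=0$. In the other case it belongs to $L^{q/(2p+1)}(0,T)$, and $q/(2p+1)>1$. By H\"older's inequality, localization and Lemma \ref{bdg}, the paths of $Y$ are H\"older continuous on $[0,T]$. Therefore
\begin{equation}\label{hol}
3^j|\varsigma-Y(t_j)|\to0\qquad P\text{-a.s.}
\end{equation}

On the other hand, $Y(t_j)$ and the terms of $\varsigma$ with index less than $j$ are $\cF_{t_j}$-measurable. The sum of the other terms is independent of $\cF_{t_j}$, is symmetric, and has modulus at least $3^{-j}/2$. It follows that
$$P\big(3^j|\varsigma-Y(t_j)|\geq1/2\big)\geq1/2\qquad\text{for every }j.$$
This contradicts (\ref{hol}). \qed

\end{document}
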